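# LoRA Fine-Tuning by Mixing: Sharp Bounds on the Size of the Adapter Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA meta-generation replaces gradient-based fine-tuning by a weighted sum of adapters from a pre-trained bank. We determine how large the bank must be for this sum to match fine-tuning itself. Let tasks be mixtures of $N$ data sources, and consider linearized fine-tuning with weight decay $1/\kappa$ and target excess loss $\varepsilon$. The worst-case bank size is $(N/m)^{\Theta(m)}$ whenever $N\ge 2m$. For convex weights, $m=\kappa/\varepsilon$ if the bank consists of random past tasks, and $m=\kappa/\sqrt\varepsilon$ if it is optimally designed. Once negative weights are allowed, $m=\sqrt\kappa\log(1/\varepsilon)$ for both kinds of bank. The lower bounds hold for oracle weights, and the upper bounds are attained by closed-form weights that never evaluate the model. The same three rates in $\varepsilon$ hold for training procedures that are analytic in the data weights, including gradient descent on the LoRA factors of a transformer with analytic layers. We also determine the cost of sparse mixing, and bound the number of gradient steps that a bank can save.

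## 1 Introduction

Low-Rank Adapters (LoRAs) [2] are small enough to be stored in large numbers, which suggests reusing them instead of training new ones. Arabpour, Sáez de Ocáriz Borde and Kratsios [1] do this on a CPU. They compare a new dataset with the datasets in a bank, convert the distances into softmin weights, and return the resulting convex combination of adapters. On 502 tasks, their best pipeline raises Rouge-L from $0.192$ to $0.520$, against $0.746$ for GPU fine-tuning.

Their main theorem shows, under an injectivity assumption, that an MLP can nearly attain the best loss *in the convex hull of the bank*. It does not say how good that loss is. The authors leave open how many adapters are needed, whether sparse weights matter, and whether mixing is useful for initializing training. The first of these decides whether mixing can replace training:

<p align="center"><i>How large must a bank be for a mixture of its adapters to be as good as fine-tuning?</i></p>

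**Main Contribution.** For linearized fine-tuning, Theorem 1 answers this question up to an absolute constant in the exponent. The required size is $(N/m)^{\Theta(m)}$, with $m$ as in Table 1.

*Table 1: The exponent $m$.*

| | Collected bank (random past tasks) | Designed bank (best possible tasks) |
|---|:-:|:-:|
| Convex weights | $\kappa/\varepsilon$ | $\kappa/\sqrt{\varepsilon}$ |
| Signed weights | $\sqrt{\kappa}\,\log(1/\varepsilon)$ | $\sqrt{\kappa}\,\log(1/\varepsilon)$ |

The convexity constraint is therefore the main obstacle. Any pipeline that ends in a softmin needs exponentially many adapters in the worst case, whatever network precedes the softmin. On a collected bank, suitably tuned attention already has the best exponent that convex weights allow. Replacing the softmin by a matrix projection makes the bank size quasi-polynomial in $N$ and $1/\varepsilon$, for every task distribution.

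Theorem 2 extends the three rates to non-convex networks. Proposition 3 and Theorem 3 treat sparsity and initialization.

Section 2 reviews earlier work and Section 3 fixes notation. The pipelines are defined in Section 4, and their guarantees are stated in Section 5. All proofs are in Appendix B.

## 2 Related Work

Linear combinations of fine-tuned weights underlie task arithmetic [3], LoraHub [4] and rewarded soups [5], and the first two allow negative coefficients. Liu et al. [6] find, with nearly 1,000 public adapters, that adaptive merging adds little to training on the target data. Linearizing the network is a standard way of modelling fine-tuning [7]. Gunn [8] predicts the effect of deleting a few training examples from $\widetilde O(\varepsilon^{-2})$ sketches of derivatives. His guarantee assumes that the Taylor tensors of the training map decay in Frobenius norm. We allow arbitrary reweightings, make no such assumption, and store only ordinary adapters.

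The closest mathematical work concerns reduced basis methods. There, polynomial expansions give upper bounds on the dimension needed to approximate the solutions of a parametric equation [9, 10]. Our signed upper bound uses this principle. Bachmayr and Cohen [10] ask whether arbitrary subspaces can beat polynomial expansions, and show that they can for special diffusion problems. Lemma 1 below shows that, for general coercive problems with many parameters, they gain at most a constant factor in the exponent.

Several of our tools are borrowed. Lemma 1 spreads Nesterov's chain quadratic [11] over the lattice of subsets of the sources. Averaging subsample minimizers is analysed in [12], and our bounds for it use stability [13]. Extrapolation of Bernstein polynomials goes back to [14], and expansions of this kind for functionals of measures appear in [15, 16]. Including the query in the design matrix is a device of [17, 18]. The analysis of attention uses Shtarkov's sum [19] and conditioning on a random number of samples, as in [20].

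To our knowledge, no earlier work gives matching bounds on the bank size, or proves this separation between convex and signed mixing.

## 3 Preliminaries

**Tasks as Mixtures of Sources.** Fix data distributions $P_1,\dots,P_N$, called *sources*. A *task* is a point $\mu$ of the probability simplex $\Delta_N$, and stands for the dataset $\sum_v\mu(v)P_v$. Sources may be whole domains or single examples. In the latter case, every dataset drawn from a set of $N$ examples is a task.

We write $u_S$ for the uniform distribution on $S\subseteq[N]$, and $\hat\mu_n$ for the empirical measure of independent samples $X_1,\dots,X_n\sim\mu$. The number
$$d_n=\binom{N+n-1}{n}$$
counts the possible values of $\hat\mu_n$. It is also the dimension of the space of polynomials of degree at most $n$ on $\Delta_N$.

**Trainers and Banks.** A *trainer* is a map $F:\Delta_N\to\mathbb R^p$. The vector $F(\mu)$ is the displacement of the adapter parameters, from a shared initialization, after fine-tuning on $\mu$. A *bank* consists of tasks $\mu_1,\dots,\mu_K$ and their adapters $\theta_i=F(\mu_i)$.

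A new task $\mu=\mu_0$ is drawn from a distribution $\mathbb P$ on $\Delta_N$. The bank is *collected* if $\mu_0,\dots,\mu_K$ are independent draws from $\mathbb P$. It is *designed* if $\mu_1,\dots,\mu_K$ are chosen freely in $\Delta_N$, with knowledge of $F$ and $\mathbb P$.

A mixture $\sum_iw_i\theta_i$ is *convex* if $w\in\Delta_K$, and *signed* if $w\in\mathbb R^K$ is arbitrary. As in [1], the adapter parameters themselves are mixed, so the rank does not grow.

## 4 LoRA Generation Pipelines

### 4.1 Setup

We consider two classes of trainers. Fix $\kappa\ge1$ and put $\lambda=1/\kappa$. A *linearized model* has loss
$$L_\mu(\theta)=\sum_{v=1}^N\mu(v)\,\|\Phi_v\theta-y_v\|^2+\lambda\|\theta\|^2,\qquad \|\Phi_v\|_{\rm op}\le1,\quad\|y_v\|\le1 .$$
Here $\Phi_v$ is the Jacobian of the network on source $v$, and $y_v$ is the residual of the base model. All dimensions are arbitrary. The trainer returns the minimizer $F(\mu)=H_\mu^{-1}b_\mu$, where
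$$H_\mu=\sum_v\mu(v)H_v,\qquad H_v=\Phi_v^\top\Phi_v+\lambda I,\qquad b_\mu=\sum_v\mu(v)\Phi_v^\top y_v .$$
With $\|\theta\|_\mu^2=\theta^\top H_\mu\theta$, the excess loss over fine-tuning is
$$\mathcal E_\mu(\theta)=L_\mu(\theta)-L_\mu(F(\mu))=\|\theta-F(\mu)\|_\mu^2 .$$
The spectrum of $H_\mu$ lies in $[\lambda,1+\lambda]$. Since $L_\mu(0)\le 1$, we have $\|F(\mu)\|_\mu\le1$ and $\|F(\mu)\|\le\sqrt\kappa$.

The second class is non-linear. For $0<\delta\le1$, a trainer is *$(\delta,M)$-analytic* if, for every $\mu\in\Delta_N$, it extends holomorphically to $\{z\in\mathbb C^N:\|z-\mu\|_1<\delta\}$ with Euclidean norm at most $M$.

Each pipeline below has an integer parameter $n\ge1$. Its weights are computed from the tasks alone.

### 4.2 Convex Weights, Collected Bank: Attentional Approach

Draw $t$ uniformly from $\{n,\dots,2n-1\}$, take $t$ samples from the new task, and return
$$\mathcal C_{\rm Att}(\mu)=\sum_{i=1}^Kw_i\theta_i,\qquad w=\operatorname{softmin}\big(t\,\mathrm{KL}(\hat\mu_t\,\|\,\mu_i)\big)_{i=1}^K .$$
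Equivalently, $w_i\propto\prod_{l\le t}\mu_i(X_l)$. If all these products vanish, use uniform weights. This is the attentional pipeline of [1], applied to a subsample at temperature $1/t$.

### 4.3 Convex Weights, Designed Bank: Subsampling Approach

The bank consists of the $d_n$ possible values of $\hat\mu_n$. Draw $k$ independent subsamples of size $n$, and return
$$\mathcal C_{\rm Sub}(\mu)=\frac1k\sum_{l=1}^kF\big(\hat\mu_n^{(l)}\big).$$

### 4.4 Signed Weights, Collected Bank: Polynomial Approach

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^{K+1}$ onto the space of vectors $(P(\mu_0),\dots,P(\mu_K))$, where $P$ is a polynomial of degree at most $j$. Return
$$\mathcal C_{\rm Pol}(\mu_0)=\sum_{i=1}^KW_{0i}\,\theta_i,\qquad W=\frac1n\sum_{j=n}^{2n-1}\Pi_j .$$

This requires only the pairwise distances $\rho_{ab}$ between tasks, in any Euclidean metric on $\Delta_N$. Indeed, $\Pi_j$ projects onto the range of the polynomial-kernel matrix with entries
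$$\Big(1+\tfrac12\big(\rho_{0a}^2+\rho_{0b}^2-\rho_{ab}^2\big)\Big)^j,\qquad 0\le a,b\le K.$$
The maximum mean discrepancy of a characteristic kernel is such a metric when the sources are linearly independent. Given the distances, the pipeline takes $O(nK^3+Kp)$ arithmetic operations.

## 5 Theoretical Guarantees

### 5.1 Linearized Fine-Tuning

For each cell of Table 1, let $K^\star$ be the least $K$ with the following property. For every linearized model and every $\mathbb P$, a bank of that kind and of size $K$ achieves
$$\mathbb E\ \underbrace{\inf_{w}\ \mathcal E_\mu\Big(\sum_{i=1}^Kw_i\theta_i\Big)}_{\text{Oracle Mixture versus Fine-Tuning}}\ \le\ \varepsilon ,$$
where $w$ ranges over the weights allowed in that cell.

**Theorem 1 (Optimal Bank Size).** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds in each cell of Table 1. If $\kappa\ge1$, $0<\varepsilon\le\varepsilon_0$ and $N\ge2m$, then*
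$$(N/m)^{cm}\le K^\star\le(N/m)^{Cm}.$$
*The upper bounds are attained by the pipelines of Section 4 with $n=O(m)$.*

*Proof.* See Appendices B.1 and B.2.

The convex lower bounds use models with at most $N+1$ parameters. The signed lower bound needs a large model, since $p$ suitable adapters always span all the others. In our example, more than $p/4$ adapters are necessary.

The hard instances need no linearization. Taking the rescaled rows of $\Phi_v$ as the inputs of source $v$ realizes them exactly in one linear layer with scalar output, where every update has rank at most one.

### 5.2 Non-Linear Networks

**Theorem 2 (Mixing Reproduces Analytic Training).** *Let $F$ be $(\delta,M)$-analytic. For every $\mathbb P$ and every $n\ge 1$,*
$$\begin{aligned}
\mathbb E\|\mathcal C_{\rm Att}(\mu)-F(\mu)\|^2&\le M^2\Big(\frac{132}{\delta^2n}+\frac{4d_{2n}}{K+1}\Big),\\
\mathbb E\|\mathcal C_{\rm Sub}(\mu)-F(\mu)\|^2&\le M^2\Big(\frac{64}{\delta^4n^2}+\frac{2}{\delta^2nk}\Big),\\
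\mathbb E\|\mathcal C_{\rm Pol}(\mu)-F(\mu)\|^2&\le M^2\Big(400\,e^{-\delta^2n/3001}+\frac{2d_{2n}}{K+1}\Big).
\end{aligned}$$
*The first bound also holds for a single adapter drawn according to the attentional weights.*

*Proof.* See Appendix B.3.

For $N\ge 2$ and $\varepsilon\le 1/2$, squared error $\varepsilon M^2$ is thus reached by banks of respective sizes
$$N^{O(\delta^{-2}/\varepsilon)},\qquad N^{O(\delta^{-2}/\sqrt\varepsilon)},\qquad N^{O(\delta^{-2}\log(1/\varepsilon))}.$$
A Neumann series shows that linearized models with $\kappa=1$ are $(1/2,3)$-analytic. Their excess loss is within a factor of two of the squared distance. By Theorem 1, all three exponents therefore have the optimal order in $\varepsilon$.

In particular, on a collected bank, the best convex mixture has the same worst-case order in $\varepsilon$ as retrieving one adapter. This is consistent with the experiments of [1], where the MLP brought little benefit and the best weights were nearly one-hot.

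The next result gives examples of analytic trainers.

**Proposition 1 (Analytic Trainers).** *Let $\ell_v$ be the loss on source $v$, and let $\Theta\subseteq\mathbb R^p$. Suppose that each $\nabla\ell_v$ extends holomorphically, with norm at most $G$, to the complex ball of radius $\sigma$ around each point of $\Theta$.*

1. *Consider gradient descent on $\sum_v\mu(v)\ell_v$ from $0$, with fixed positive step sizes of sum $\tau$. If the iterates stay in $\Theta$ for all $\mu$, this trainer is $(e^{-2G\tau/\sigma},\,2G\tau)$-analytic.*
2. *Suppose that the $\ell_v$ are convex, that $\lambda\sigma\le G$, and that the minimizer of $\sum_v\mu(v)\ell_v+\frac\lambda2\|\cdot\|^2$ lies in $\Theta$ for all $\mu$. Then this minimizer is $\big((\lambda\sigma/G)^2/192,\ 2G/\lambda\big)$-analytic.*

*Proof.* See Appendix B.4.

A transformer built from SiLU, softmax and stabilized RMS normalization has a real-analytic cross-entropy loss. With bounded context length and a fixed step schedule, its iterates stay in a compact set. Part 1 then applies to training both LoRA factors, with $\sigma$ and $G$ independent of the sources and of $N$.

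Smoothness and strong convexity alone do not give the logarithmic exponent.

**Proposition 2 (Smoothness Is Not Enough).** *Let $N\ge4s$, with $s\ge 1$ an integer. There are non-negative, $2$-strongly convex losses $\ell_v$ with $4$-Lipschitz gradients and $\ell_v(0)=1$, and a task distribution, with the following property. Signed oracle mixing of any $K\le\frac12(N/4s)^{s/2}$ vectors has expected excess loss at least $1/(128s)$.*

*Proof.* See Appendix B.4.

For such losses the exponent is $\Omega(1/\varepsilon)$, even with signed weights and a designed bank.

### 5.3 Sparsity and Pre-Heating

We return to linearized models. With a designed bank, about $1/\sqrt\varepsilon$ active adapters are necessary and sufficient to obtain the full benefit of convex mixing.

**Proposition 3 (Sparse Mixtures).** *Let $\varepsilon\le\varepsilon_0$ and $N\ge(\kappa/\varepsilon)^2$. For designed banks and convex weights with at most $k$ non-zero entries,*
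$$\log K^\star=\Theta\Big(\Big(\frac{\kappa}{\sqrt\varepsilon}+\frac{\kappa}{k\varepsilon}\Big)\log N\Big).$$

*Proof.* See Appendix B.4.

Finally, we combine mixing with training. A *$T$-step method* produces points $z_0,\dots,z_T$ with
$$z_t\in\operatorname{span}\{\theta_1,\dots,\theta_K,\nabla L_\mu(z_0),\dots,\nabla L_\mu(z_{t-1})\}.$$
The coefficients may depend arbitrarily on the model and the task. This covers warm starts, momentum, conjugate gradients and re-mixing after every step. It does not cover coordinate-wise preconditioners such as Adam.

**Theorem 3 (Limits of Pre-Heating).** *For all $1\le s\le N$ and $\kappa\ge1$, there are a linearized model and a task distribution with the following properties.*

1. *Without a bank, $s$ conjugate-gradient steps give zero excess loss.*
2. *If $(K+1)\binom{N+T}{T}\le\frac12\binom Ns$, then for any $K$ vectors fixed before the task is drawn, every $T$-step method satisfies*
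$$\mathbb E\,\mathcal E_\mu(z_T)\ge\tfrac12e^{-4-24s/\sqrt\kappa}.$$

*Proof.* See Appendix B.1.

For fixed $s$ and large $N$, a bank of size $N^a$ thus saves at most $a$ of these $s$ steps. Now let $m=\sqrt\kappa\log(1/\varepsilon)$, $N\ge m^2$ and $s=\lfloor m/50\rfloor$. Then error $\varepsilon\le\varepsilon_0$ requires $T+\log_NK=\Omega(m)$. By comparison, $O(m)$ conjugate-gradient steps suffice on every linearized model without any bank.

## 6 Conclusion

Mixing can match fine-tuning, and the weights can be computed without evaluating the model. The required bank is exponentially large for convex weights and quasi-polynomial for signed weights. Designing the bank improves the order of the exponent only in the convex case. In the signed case, the exponent has the same order as the number of accelerated gradient steps that the bank replaces.

These are worst-case results with unoptimized constants, and they do not predict the performance of any particular public bank. The upper bounds also assume a shared training procedure and initialization. For non-convex training, our bound on $\delta$ is exponentially small in the training time, and we do not know whether the factor $\delta^{-2}$ in Theorem 2 is optimal. We have run no experiments. The polynomial approach would be the natural one to test, since it needs only the distance matrix that the pipeline of [1] already computes.

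## A Additional Background

We use the following standard facts.

**(A1) Overlaps.** Let $S$ be a uniformly random $s$-subset of $[N]$, and fix $B\subseteq[N]$. A union bound gives $\Pr(|S\cap B|\ge j)\le\binom sj(|B|/N)^j$ for integers $j$. In particular, if $|B|=s$, then $\Pr(|S\cap B|\ge s/2)\le(4s/N)^{s/2}$.

**(A2) Orthogonal components.** Suppose that $x_1,\dots,x_n$ project onto some $n$ coordinates as $\alpha e_1,\dots,\alpha e_n$. Then every subspace $E$ of dimension at most $n/2$ satisfies $\frac1n\sum_i\operatorname{dist}(x_i,E)^2\ge\alpha^2/2$. Indeed, the projection $E'$ of $E$ satisfies $\sum_i\operatorname{dist}(e_i,E')^2=n-\dim E'$.

**(A3) Chebyshev polynomials.** For each $j\ge0$, there is a polynomial $R$ of degree $j$ with $R(0)=1$ and
$$\max_{[\lambda,1+\lambda]}|R|\le2\Big(\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}\Big)^j\le2e^{-j/\sqrt\kappa}.$$

**(A4) Cauchy and Schwarz estimates.** Let $g$ be holomorphic and bounded by $M$ on a ball of radius $\delta$ around $x$, in any norm. Then
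$$\|D^jg(x)[u_1,\dots,u_j]\|\le M(j/\delta)^j\prod_i\|u_i\|.$$
If $g$ vanishes to order $j$ at $x$, then $\|g(x+u)\|\le M(\|u\|/\delta)^j$ on that ball.

**(A5) Efron–Stein inequality.** Let $Z$ be a vector-valued function of $n$ independent variables. If changing one variable moves $Z$ by at most $a$, then $\mathbb E\|Z-\mathbb EZ\|^2\le na^2/2$.

## B Proofs

### B.1 Proof of the Lower Bounds in Theorem 1, and of Theorem 3

Throughout, the new task is $u_S$, where $S$ is a uniformly random $s$-subset of $[N]$. Taking $\varepsilon_0$ small makes $m$ large, which absorbs integer parts and factors of $\frac12$.

**Step 1 - Convex Weights and a Collected Bank.** Take $p=N$, $\Phi_v=e_v^\top$ and $y_v=1$. Then
$$F(u_S)=a\mathbf 1_S,\qquad a=\frac1{1+\lambda s}.\tag{1}$$
The matrix $H_{u_S}$ is diagonal, with entries $\lambda+1/s=1/(as)$ on $S$. By Jensen's inequality,
$$\mathcal E_{u_S}(\theta)\ge\frac1a\Big(a-\frac1s\sum_{v\in S}\theta_v\Big)^2 .$$

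Suppose that $K\le\frac12(N/4s)^{s/2}$. By (A1), with probability at least $\frac12$, the support of every bank task meets $S$ in fewer than $s/2$ points. Every convex mixture then has mean at most $a/2$ on $S$, and hence excess loss at least $a/4$. The expected excess loss is at least $a/8$, which exceeds $\varepsilon$ for $s=\lfloor\kappa/(16\varepsilon)\rfloor$. Since $4s\le m$, we obtain $K^\star>\frac12(N/m)^{s/2}$.

**Step 2 - Convex Weights and a Designed Bank.** We add one parameter which controls the squared norm of the others. Convex weights cannot cancel it. Let $\theta=(x,t)\in\mathbb R^N\times\mathbb R$, put $\gamma=3\lambda$, and set
$$\|\Phi_v\theta-y_v\|^2=\tfrac13\big[(x_v-1)^2+(x_v-t)^2\big].$$
Each $\Phi_v$ has Frobenius norm $1$. For any task $\nu$, the minimizer satisfies
$$x_v=\frac{\nu(v)(1+t)}{2\nu(v)+\gamma},\qquad(1+\gamma)t=\sum_v\nu(v)x_v .$$
Thus $t=q/(1+\gamma-q)$, where $q=\sum_v\nu(v)^2/(2\nu(v)+\gamma)\in(0,\frac12)$. It follows that $0<t<1$ and $0\le\gamma x_v\le2\nu(v)$. Hence *every* fine-tuned adapter satisfies
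$$\|x\|_1\le2/\gamma,\qquad\gamma\|x\|^2\le2(1+\gamma)t\le8t.\tag{2}$$

Take $s=\lfloor m/23000\rfloor$, which is at least $\kappa$ for small $\varepsilon_0$. Then $F(u_S)=(a\mathbf 1_S,t_S)$, where
$$a=\frac{1+t_S}{2+\gamma s}\ge\frac1{2\gamma s},\qquad t_S=\frac a{1+\gamma}\le a .$$
Let $(x^i,t^i)$ be the bank adapters, and put $B_i=\{v:x^i_v\ge a/4\}$. These sets do not depend on $S$. By (2), $|B_i|\le8/(\gamma a)\le16s$.

Suppose that a convex mixture $(\bar x,\bar t)$ has excess loss less than $a^2/12$. Put $D=\frac1s\sum_{v\in S}\bar x_v-a$. Jensen's inequality gives
$$D^2+\big(D-(\bar t-t_S)\big)^2\le3\,\mathcal E_{u_S}(\bar x,\bar t)<a^2/4 .$$
Therefore $\sum_{v\in S}\bar x_v>sa/2$ and $\bar t<2a$. Averaging (2) gives $\sum_iw_i\|x^i\|^2\le16a/\gamma\le32sa^2$. Consequently,
$$\frac{sa}2<\sum_iw_i\sum_{v\in S}x^i_v\le\frac{sa}4+\sum_iw_i|S\cap B_i|^{1/2}\|x^i\|\le\frac{sa}4+a\sqrt{32s}\,\max_i|S\cap B_i|^{1/2}.$$
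So some $B_i$ meets $S$ in at least $j=\lceil s/512\rceil$ points. By (A1), this has probability at most
$$K\,(512e\cdot16s/N)^j\le K(m/N)^{s/512}.$$
If $K\le\frac12(N/m)^{s/512}$, the expected excess loss is therefore at least $a^2/24\ge\kappa^2/(864s^2)>\varepsilon$.

**Step 3 - Signed Weights.** We construct a model in which each task has a private coordinate, reached only by using all of its sources.

**Lemma 1.** *For $1\le s\le N$ and $\kappa\ge1$, there is a linearized model in which every subspace $E$ of dimension at most $\frac12\binom Ns$ satisfies*
$$\mathbb E\inf_{\theta\in E}\mathcal E_{u_S}(\theta)\ge\tfrac12e^{-4-24s/\sqrt\kappa}.$$
*Moreover, each $b_{u_S}$ lies in an $s$-dimensional subspace invariant under $H_{u_S}$.*

*Proof.* Put $t_0=\sqrt\kappa$. For $1\le j\le s$, put
$$t_j=\sqrt{2s/j},\qquad\pi_j=t_j+t_{s-j},\qquad R_j=t_j+t_{s-j+1}+\sqrt\kappa\,\mathbf 1_{j=1}.$$
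Since $\sum_{j=1}^st_j\le2\sqrt2\,s$, we have
$$\sum_{j=1}^s(\pi_j+R_j)\le12s+2\sqrt\kappa,\qquad\pi_sR_1\ge\kappa.\tag{3}$$
Define positive numbers $\beta_j$ for $j\ge1$, and $\alpha_j$ for $j\ge2$, by
$$\beta_j^2=\frac{s}{j\pi_jR_j},\qquad\alpha_j^2=\frac{s}{(s-j+1)\pi_{j-1}R_j}.$$
Both squares are at most $\frac12$, because $\pi_j,R_j\ge t_j$ and $\pi_{j-1},R_j\ge t_{s-j+1}$.

The model has one parameter $\theta(U)$ for each $U\subseteq[N]$ with $1\le|U|\le s$. Set
$$\|\Phi_v\theta-y_v\|^2=\big(\beta_1\theta(\{v\})-1\big)^2+\sum_{U\ni v,\ |U|\ge2}\big(\beta_{|U|}\theta(U)-\alpha_{|U|}\theta(U\setminus\{v\})\big)^2 .$$
For fixed $v$, the rows of $\Phi_v$ have disjoint supports and norm at most $1$. Hence $\|\Phi_v\|_{\rm op}\le1$. Also $\|y_v\|=1$.

Fix $S$, and consider the vectors supported on subsets of $S$ whose entries depend only on $|U|$. They form an $s$-dimensional space containing $b_{u_S}$. The matrix $H_{u_S}$ preserves this space, because it commutes with permutations of $S$ and couples only sets that differ by an element of $S$. Thus $F(u_S)$ lies in this space.

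Parametrize the space by $\theta(U)=f_j\big(\pi_j/\binom sj\big)^{1/2}$ for $U\subseteq S$ with $|U|=j$, and put $f_0=\sqrt{R_1}$. The number of pairs $v\in U\subseteq S$ with $|U|=j$ is $j\binom sj=(s-j+1)\binom s{j-1}$. Substitution therefore gives
$$L_{u_S}=\sum_{j=1}^s\frac{(f_{j-1}-f_j)^2}{R_j}+\lambda\sum_{j=1}^s\pi_jf_j^2 .$$
Let $Q_j=(f_{j-1}-f_j)/R_j$ and $Q_{s+1}=0$. At the minimizer,
$$Q_j=Q_{j+1}+\lambda\pi_jf_j,\qquad f_{j-1}=f_j+R_jQ_j .$$
Apply these two updates for $j=s,\dots,1$, starting from $(f_s,0)$. They multiply $\max(|f|,\sqrt\kappa|Q|)$ by at most $1+\pi_j/\sqrt\kappa$ and $1+R_j/\sqrt\kappa$, respectively. By (3),
$$\sqrt{R_1}=f_0\le|f_s|\,e^{2+12s/\sqrt\kappa}.$$

On the coordinates with $|U|=s$, the vector $F(u_S)$ equals $\sqrt{\pi_s}f_s\,e_S$, and
$$\lambda\pi_sf_s^2\ge\lambda\pi_sR_1e^{-4-24s/\sqrt\kappa}\ge e^{-4-24s/\sqrt\kappa}.$$
The lemma follows from $\mathcal E_{u_S}(\theta)\ge\lambda\|\theta-F(u_S)\|^2$ and (A2). ∎

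Take $s=\lfloor m/50\rfloor$, where $m=\sqrt\kappa\log(1/\varepsilon)$. The bound in Lemma 1 is then at least $\frac12e^{-4}\varepsilon^{0.48}>\varepsilon$. Hence $K^\star>\frac12\binom Ns\ge\frac12(N/m)^s$ for both kinds of bank. Since $N\ge3s$, the model has $p\le2\binom Ns$ parameters.

**Step 4 - Proof of Theorem 3.** Use the model of Lemma 1. Its Krylov spaces have dimension at most $s$, which proves part 1.

Since $\nabla L_\mu(z)=2(H_\mu z-b_\mu)$, induction shows that $z_T$ lies in the span of the vectors $H_\mu^j\theta_i$ with $0\le j\le T$, and $H_\mu^{j-1}b_\mu$ with $1\le j\le T$. Each of these is a homogeneous polynomial of degree $j$ in $\mu$, and so has at most $d_j$ vector coefficients. All these coefficients span a subspace that does not depend on $\mu$. Its dimension is at most
$$(K+1)\sum_{j=0}^Td_j=(K+1)\binom{N+T}T.$$
Lemma 1 now gives part 2. ∎

### B.2 Proof of the Upper Bounds in Theorem 1

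**Step 1 - Subsampling.** We claim that, for every $\mu$ and $n\ge\kappa$, the vector $\hat\theta=F(\hat\mu_n)$ satisfies
$$\mathbb E\,\mathcal E_\mu(\hat\theta)\le\frac{8\kappa}n,\qquad\mathcal E_\mu(\mathbb E\hat\theta)\le\frac{4\kappa^2}{n^2}.\tag{4}$$

Let $X=X_1$, and let $X'\sim\mu$ be a fresh sample. Let $\theta^-$ minimize the empirical objective with the term $\frac1n\|\Phi_X\theta-y_X\|^2$ deleted. Subtracting the two normal equations gives
$$\|\hat\theta-\theta^-\|\le\frac\kappa n\|\Phi_X\hat\theta-y_X\|.$$
By symmetry, $r^2:=\mathbb E\|\Phi_X\hat\theta-y_X\|^2\le\mathbb EL_{\hat\mu_n}(\hat\theta)\le1$. Thus $\hat\theta-\theta^-$ has $L^2$ norm at most $\kappa/n$.

The vector $\theta^-$ is independent of $(X,X')$, so its residuals at $X$ and $X'$ have the same law. Two triangle inequalities in $L^2$ give $\mathbb E\|\Phi_{X'}\hat\theta-y_{X'}\|^2\le(r+2\kappa/n)^2$. Also, $\mathbb EL_{\hat\mu_n}(\hat\theta)\le L_\mu(F(\mu))$. Therefore
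$$\mathbb E\,\mathcal E_\mu(\hat\theta)\le\mathbb E\big[L_\mu(\hat\theta)-L_{\hat\mu_n}(\hat\theta)\big]\le(r+2\kappa/n)^2-r^2\le8\kappa/n .$$

For the second bound, let $u=\mathbb E\hat\theta-F(\mu)$. The expected normal equation reads $\mathbb E[H_X\hat\theta]=b_\mu$. Hence
$$H_\mu u=\mathbb E\big[(H_{X'}-H_X)\hat\theta\big]=\mathbb E\big[(\Phi_{X'}^\top\Phi_{X'}-\Phi_X^\top\Phi_X)(\hat\theta-\theta^-)\big].$$
Pair this with $u$, and use Cauchy–Schwarz together with $\mathbb E\|\Phi_Xu\|^2\le\|u\|_\mu^2$. This gives $\|u\|_\mu\le2\kappa/n$, proving (4). The bias–variance decomposition now yields
$$\mathbb E\,\mathcal E_\mu(\mathcal C_{\rm Sub})\le\frac{4\kappa^2}{n^2}+\frac{8\kappa}{kn}.\tag{5}$$

**Step 2 - Attention as a Posterior Mean.** Write $\theta_0=F(\mu_0)$. By exchangeability, we may take the new task to be $\mu_J$, with $J$ uniform in $\{0,\dots,K\}$, and let the other tasks form the bank. Condition on $\mu_0,\dots,\mu_K$.

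Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, $p_i=\Pr(J=i\mid\mathcal F_t)$ and $\bar\theta_t=\sum_ip_i\theta_i$. By Bayes' rule, the attentional weights satisfy $(1-p_J)w_i=p_i$ for $i\ne J$. Hence
$$\bar\theta_t-\mathcal C_{\rm Att}=p_J(\theta_J-\mathcal C_{\rm Att}).\tag{6}$$
Let $q_i(\nu)\le1$ be the probability that $t$ samples from $\mu_i$ have empirical measure $\nu$. Summing over the values $\nu$ that can occur gives
$$\mathbb Ep_J=\frac1{K+1}\sum_\nu\frac{\sum_iq_i(\nu)^2}{\sum_iq_i(\nu)}\le\frac{d_{2n}}{K+1}.\tag{7}$$
Equations (6) and (7) hold for every trainer.

**Step 3 - Loss of the Posterior Mean.** Let $n\ge\kappa$ and $\nu_t=\mathbb E[\mu_J\mid\mathcal F_t]$. For any $\mathcal F_t$-measurable $\theta$, we have $\mathbb EL_{\mu_J}(\theta)=\mathbb EL_{\nu_t}(\theta)$. Moreover,
$$L_{\nu_t}(\bar\theta_t)\le L_{\nu_t}(F(\hat\mu_t))+\mathcal E_{\nu_t}(\bar\theta_t).$$
Together with (4), this gives, for $t\ge n$,
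$$\mathbb E\,\mathcal E_{\mu_J}(\bar\theta_t)\le\frac{8\kappa}n+\mathbb E\,\mathcal E_{\nu_t}(\bar\theta_t).\tag{8}$$

Put $X=X_{t+1}$, whose law given $\mathcal F_t$ is $\nu_t$. Since $\mathbb E[H_X\theta_J\mid J,\mathcal F_t]=b_{\mu_J}$, the tower property gives $\mathbb E[H_X\bar\theta_{t+1}\mid\mathcal F_t]=b_{\nu_t}$. Thus $u=\bar\theta_t-F(\nu_t)$ satisfies
$$H_{\nu_t}u=\mathbb E\big[H_X(\bar\theta_t-\bar\theta_{t+1})\mid\mathcal F_t\big].$$
Pairing with $u$, and using Cauchy–Schwarz and $H_X\preceq2I$, we get
$$\mathcal E_{\nu_t}(\bar\theta_t)\le2\,\mathbb E\big[\|\bar\theta_{t+1}-\bar\theta_t\|^2\mid\mathcal F_t\big].$$
The martingale $\bar\theta_t$ has orthogonal increments, and conditional means minimize squared error. Hence
$$\sum_{t\ge n}\mathbb E\|\bar\theta_{t+1}-\bar\theta_t\|^2\le\mathbb E\|\theta_J-\bar\theta_n\|^2\le\mathbb E\|\theta_J-F(\hat\mu_n)\|^2\le\frac{8\kappa^2}n .$$
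The average of (8) over $n\le t<2n$ is therefore at most $8\kappa/n+16\kappa^2/n^2\le24\kappa/n$. By (6), $\|\bar\theta_t-\mathcal C_{\rm Att}\|_{\mu_J}^2\le8\kappa p_J$. Using (7), we conclude that
$$\mathbb E\,\mathcal E_\mu(\mathcal C_{\rm Att})\le\frac{48\kappa}n+\frac{16\kappa\,d_{2n}}{K+1}.\tag{9}$$

**Step 4 - The Polynomial Approach.** Let $Y=(\theta_0,\dots,\theta_K)$, with the normalized norm $\|Y\|^2=\frac1{K+1}\sum_i\|\theta_i\|^2$. The matrices $\Pi_j$ and $W$ act on the task index, and are equivariant under permutations of the tasks. Since $0\preceq W\preceq\Pi_{2n}$, exchangeability gives, for every trainer,
$$\theta_0-\mathcal C_{\rm Pol}=\big((I-W)Y\big)_0+W_{00}\theta_0,\qquad\mathbb EW_{00}^2\le\frac{\mathbb E\operatorname{tr}W}{K+1}\le\frac{d_{2n}}{K+1}.\tag{10}$$

Now let the model be linearized, let $n\ge\sqrt\kappa$, and put $\mathbf H=\operatorname{diag}(H_{\mu_0},\dots,H_{\mu_K})$. With $\Pi_{-1}=0$, decompose $Y$ orthogonally into
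$$Y_j=(\Pi_j-\Pi_{j-1})Y\quad(0\le j<2n),\qquad Y_{2n}=(I-\Pi_{2n-1})Y.$$
Then $(I-W)Y=\sum_j\psi_jY_j$, where $\psi_j=(j-n)_+/n$. The symmetric array $h_{ij}=\langle Y_i,\mathbf HY_j\rangle$ has three properties.

- We have $h_{ij}=0$ when $|i-j|\ge2$, since multiplication by $H_\mu$ raises the degree by at most one.
- We have $|h_{j,j+1}|\le\|Y_j\|\|Y_{j+1}\|$, since $Y_j\perp Y_{j+1}$ and $\|\mathbf H-\lambda I\|_{\rm op}\le1$.
- We have $\sum_jh_{ij}=0$ when $i\ge2$, since $\mathbf HY=(b_{\mu_0},\dots,b_{\mu_K})$ has degree one.

The last property gives $\sum_{i,j}\psi_i^2h_{ij}=0$. Therefore
$$\sum_{i,j}\psi_i\psi_jh_{ij}=-\frac12\sum_{i,j}(\psi_i-\psi_j)^2h_{ij}\le\frac1{n^2}\sum_{j=n}^{2n-1}\|Y_j\|\|Y_{j+1}\|\le\frac{\|(I-\Pi_{n-1})Y\|^2}{n^2}.\tag{11}$$

Take $R$ of degree $n-1$ from (A3). Then $(I-R(H_\mu))H_\mu^{-1}b_\mu$ is a polynomial of degree at most $n-1$ in $\mu$, and it lies within $2\sqrt\kappa\,e^{-(n-1)/\sqrt\kappa}$ of $F(\mu)$. So (11) is at most $30e^{-2n/\sqrt\kappa}$.

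By exchangeability, the left side of (11) has the same expectation as $\|((I-W)Y)_0\|_{\mu_0}^2$. Since $\|\theta_0\|_{\mu_0}\le1$, equation (10) gives
$$\mathbb E\,\mathcal E_\mu(\mathcal C_{\rm Pol})\le60e^{-2n/\sqrt\kappa}+\frac{2d_{2n}}{K+1}.\tag{12}$$

**Step 5 - Choice of Parameters.** Take $n=\lceil100m\rceil$, with $m$ from the relevant cell. The bound (5) is at most $\varepsilon$ for $k=\lceil\varepsilon^{-1/2}\rceil$. The bounds (9) and (12) are at most $\varepsilon$ for $K=\lceil32\kappa d_{2n}/\varepsilon\rceil$. Some realization of a collected bank is at least as good as the average, which covers the designed signed case.

Finally, $\kappa/\varepsilon\le e^{O(m)}$ and $d_{2n}\le\big(e(1+N/m)\big)^{2n}$. Since $N/m\ge2$, all these banks have size $(N/m)^{O(m)}$. ∎

### B.3 Proof of Theorem 2

The main ingredient is a polynomial approximation bound that does not depend on $N$. Write $\mathcal B_nF(\mu)=\mathbb EF(\hat\mu_n)$, which is a polynomial of degree at most $n$ in $\mu$.

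**Lemma 2.** *Let $F$ be $(\delta,M)$-analytic and $n\ge1$. Then $\|\mathcal B_nF-F\|\le8M/(\delta^2n)$ on $\Delta_N$. Moreover, some polynomial $P$ of degree at most $n$ satisfies $\|P-F\|\le14Me^{-\delta^2n/6002}$ on $\Delta_N$.*

Steps 1–3 prove the lemma.

**Step 1 - Finite Differences.** Fix $\mu$ and put $\xi_l=e_{X_l}-\mu$, so that $\mathbb E\xi_l=0$ and $\|\xi_l\|_1\le2$. Define
$$a_i(h)=\mathbb EF\big(\mu+h(\xi_1+\dots+\xi_i)\big).$$
Let $\partial$ denote the forward difference in $i$. For smooth $g$, Taylor's formula gives
$$\mathbb E\big[g(x+h\xi_l)-g(x)\big]=h^2\,\mathbb E\int_0^1(1-t)\,D^2g(x+th\xi_l)[\xi_l,\xi_l]\,dt .$$
Apply this successively in $\xi_{i+1},\dots,\xi_{i+j}$. When $0\le(i+j)h\le1$, every evaluation point lies in $\Delta_N$. Hence (A4) gives
$$\|\partial^ja_i(h)\|\le\frac{h^{2j}}{2^j}\,M\Big(\frac{2j}\delta\Big)^{2j}2^{2j}=M\Big(\frac{8j^2h^2}{\delta^2}\Big)^j.\tag{13}$$

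For $n\ge k\ge1$, Newton's formula reads
$$a_n=\sum_{j<k}\binom nj\partial^ja_0+\sum_{i=0}^{n-k}\binom{n-1-i}{k-1}\partial^ka_i .$$
The coefficients in the last sum add up to $\binom nk\le(en/k)^k$. Taking $h=1/n$, we obtain
$$\Big\|\mathcal B_nF(\mu)-\sum_{j<k}\binom nj\partial^ja_0(1/n)\Big\|\le M\binom nk\Big(\frac{8k^2}{\delta^2n^2}\Big)^k\le M\Big(\frac{8ek}{\delta^2n}\Big)^k.\tag{14}$$
The first inequality with $k=1$ proves the first claim of the lemma.

**Step 2 - Expansion in $1/n$.** For $j\ge1$, the function $\partial^ja_0(h)$ is holomorphic on $|h|<\delta/(2j)$ and bounded there by $2^jM$. By (13), it vanishes to order $2j$ at $0$. By (A4), it is therefore bounded by $M(8j^2|h|^2/\delta^2)^j$ on that disc.

Put $h_0=\delta^2/(100k)$ and
$$\varphi(h)=F(\mu)+\sum_{j=1}^{k-1}\frac{\prod_{i<j}(1-ih)}{j!\,h^j}\,\partial^ja_0(h).$$
This function is holomorphic on $|h|\le h_0$, and $\varphi(0)=F(\mu)$. At $h=1/n\le h_0$, it equals the sum in (14). Since $j!\ge(j/e)^j$, its $j$-th term has norm at most $M(1.01\cdot8e/100)^j\le M2^{-j}$. Hence $\|\varphi\|\le2M$, and its Taylor coefficients satisfy $\|c_l\|\le2Mh_0^{-l}$.

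If $n\ge3000k/\delta^2$, then $1/n\le h_0/30$. Adding the Taylor tail to (14) gives
$$\Big\|\mathcal B_nF(\mu)-F(\mu)-\sum_{l=1}^{k-1}c_ln^{-l}\Big\|\le5M\,30^{-k}.\tag{15}$$

**Step 3 - Extrapolation.** Let $q=\lceil3000/\delta^2\rceil$. For $0\le i\le k$, put
$$n_i=q(k+i),\qquad\omega_i=\prod_{l\ne i}\frac{n_i}{n_i-n_l}.$$
The $\omega_i$ are the Lagrange weights for evaluation at $0$ from the nodes $1/n_i$. Thus $\sum_i\omega_i=1$, and $\sum_i\omega_in_i^{-l}=0$ for $1\le l\le k$. Also,
$$\sum_i|\omega_i|=\sum_{i=0}^k\frac{(k+i)^k}{i!\,(k-i)!}\le\frac{(4k)^k}{k!}\le(4e)^k .$$
The polynomial $P=\sum_i\omega_i\mathcal B_{n_i}F$ has degree at most $2kq$. By (15),
$$\|P-F\|\le5M(4e/30)^k\le5Me^{-k}.$$
Given the degree $n$, choose $k=\lfloor n/(2q)\rfloor$, and take $P=0$ if $k=0$. Since $q\le3001/\delta^2$, this proves Lemma 2.

**Step 4 - The Three Pipelines.** By (A4), $F$ is $(M/\delta)$-Lipschitz for the $\ell_1$ norm. So (A5) bounds the variance of $F(\hat\mu_n)$ by $2M^2/(\delta^2n)$. With Lemma 2, this proves the bound for $\mathcal C_{\rm Sub}$. It also gives
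$$\mathbb E\|F(\hat\mu_n)-F(\mu)\|^2\le\frac{66M^2}{\delta^2n},$$
the case $\delta^2n<1$ being trivial.

For attention, use the notation of Appendix B.2, Step 2. Since $w_i=p_i+p_Jw_i$ for $i\ne J$,
$$\sum_{i\ne J}w_i\|\theta_i-\theta_J\|^2\le\sum_ip_i\|\theta_i-\theta_J\|^2+4M^2p_J .$$
The sum on the right has expectation
$$2\,\mathbb E\|\theta_J-\bar\theta_t\|^2\le2\,\mathbb E\|\theta_J-F(\hat\mu_t)\|^2\le\frac{132M^2}{\delta^2n}.$$
With (7), this proves the bound for one sampled adapter. Jensen's inequality gives it for $\mathcal C_{\rm Att}$.

For the polynomial approach, Lemma 2 gives
$$\|(I-W)Y\|\le\|(I-\Pi_n)Y\|\le14Me^{-\delta^2n/6002}.$$
Exchangeability and (10) complete the proof. ∎

### B.4 Proofs of Propositions 1–3

**Proof of Proposition 1.** Write $g_v=\nabla\ell_v$. Fix $\mu$, and let $z\in\mathbb C^N$ satisfy $\|z-\mu\|_1<\delta$, with $\delta$ as in the statement.

For part 1, run the iteration with weights $z$ and step sizes $\eta_t$. Let $r_t$ be its distance from the iteration with weights $\mu$. While $r_t<\sigma$, (A4) gives
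$$r_{t+1}\le r_t+\eta_t\big(\delta G+2Gr_t/\sigma\big).$$
By induction, $r_t+\delta\sigma/2\le(\delta\sigma/2)e^{2G\tau/\sigma}=\sigma/2$. All iterates are therefore defined and holomorphic in $z$. Their norms are at most $\|z\|_1G\tau\le2G\tau$.

For part 2, let $\theta^\star=F(\mu)$ and $H=\lambda I+\sum_v\mu(v)Dg_v(\theta^\star)\succeq\lambda I$. Put
$$Q(u)=\sum_v\mu(v)\big[g_v(\theta^\star+u)-g_v(\theta^\star)-Dg_v(\theta^\star)u\big].$$
By (A4), $\|Q(u)\|\le3G\|u\|^2/\sigma^2$. The point $\theta^\star+u$ is stationary for the weights $z$ exactly when $u$ is fixed by
$$\Psi_z(u)=-H^{-1}\Big[Q(u)+\sum_v(z_v-\mu(v))\,g_v(\theta^\star+u)\Big].$$
Put $b=\lambda\sigma^2/(24G)<\sigma$. On the ball of radius $b$, we have $\|\Psi_z\|\le b/8+\delta G/\lambda=b/4$. By (A4), $\Psi_z$ is then a $\frac13$-contraction of the closed ball of radius $b/4$.

Its iterates from $0$ converge uniformly, so the fixed point is holomorphic in $z$. For $z\in\Delta_N$, the fixed point is real and gives the minimizer. Finally, $\|\theta^\star\|+b\le2G/\lambda$. ∎

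**Proof of Proposition 2.** Let $\mathcal S$ be a maximal family of $s$-subsets of $[N]$ with pairwise intersections smaller than $s/2$. By (A1) and maximality, $|\mathcal S|\ge(N/4s)^{s/2}$. For $\theta=(x,y)\in\mathbb R^N\times\mathbb R^{\mathcal S}$, set
$$\ell_v(\theta)=\|x-e_v\|^2+\|y\|^2+\operatorname{dist}(\theta,Z)^2,$$
where
$$Z=\Big\{(x,y):\ \sum_{v\in B}x_v-\sqrt s\,y_B\le\tfrac12\ \text{ for all }B\in\mathcal S\Big\}.$$
The set $Z$ is closed and convex and contains $0$, so these losses have the stated properties.

Let the task be $u_S$, with $S$ uniform in $\mathcal S$. Up to a constant, its loss is $\|\theta-(u_S,0)\|^2+\operatorname{dist}(\theta,Z)^2$. The minimizer is the midpoint of $(u_S,0)$ and its projection onto $Z$.

Projecting onto the single constraint $B=S$ gives $\big(\frac34u_S,\ e_S/(4\sqrt s)\big)$. This point satisfies all the other constraints, so it is the projection onto $Z$. The minimizer thus has $y=e_S/(8\sqrt s)$. By strong convexity, the excess loss is at least the squared distance to the minimizer. Now apply (A2). ∎

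**Proof of Proposition 3.** For the upper bound, take $n=\lceil3\kappa/\sqrt\varepsilon+16\kappa/(k\varepsilon)\rceil$ in (5), and use $d_n\le N^n$.

For the lower bound, Theorem 1 already gives $\log K^\star=\Omega((\kappa/\sqrt\varepsilon)\log N)$. To obtain the other term, use the model (1) with $s=\lfloor\kappa/(128\varepsilon)\rfloor\ge\kappa$. Put $x_S=\mathbf 1_S/\sqrt s$.

All $k$-sparse mixtures lie in a union of at most $K^k$ subspaces of dimension at most $k$. The unit ball of each subspace has a $\frac14$-net with at most $9^k$ points. If $x_S$ is within $\frac14$ of one of the subspaces, then it is within $\frac12$ of a net point. If $x_S$ and $x_{S'}$ are within $\frac12$ of the same point, then $|S\cap S'|\ge s/2$. By (A1), $x_S$ is therefore within $\frac14$ of the union with probability at most $(9K)^k(4s/N)^{s/2}$.

Outside this event, the excess loss is at least $\lambda sa^2/16\ge a/32$. Since $a/64>\varepsilon$, a successful bank must satisfy
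$$(9K)^k>\tfrac12(N/4s)^{s/2}\ge\tfrac12N^{s/4}.$$
Hence $\log K^\star\ge\frac s{4k}\log N-\log18$. The first lower bound absorbs the additive constant. ∎
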